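# Avoiding Parallel Timing Anomalies in Semi-Markov Decision Processes by Time Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a component of a semi-Markov decision process by a faster one can slow down the whole system. Pedersen, Bacci and Larsen exclude such parallel timing anomalies under a decidable condition, strong monotonicity, which leaves no room for non-determinism. We reach their conclusion from strictly weaker hypotheses, which admit non-determinism and probabilistic contexts. Our condition compares residence times up to a random change of time. It is decidable in polynomial time for finite systems with exponential residence times and rational data.

We also answer two of their questions. First, their monotonicity condition is decidable for finite processes whose residence times can be compared effectively. Second, for memoryless schedulers and contexts able to take two steps, we determine exactly which contexts never cause an anomaly. We do so for arbitrary residence times under any continuous composition function, and for finite exponential contexts under minimum, maximum and product composition. In contrast, whether two given components exhibit an anomaly is undecidable.

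## 1 Introduction

A real-time system is usually improved one component at a time. A designer replaces a component $V$ by a faster component $U$ and expects the system $V\parallel W$ to become faster too. When it does not, one speaks of a *parallel timing anomaly*.

Pedersen, Bacci and Larsen [1] studied this problem for a trace-based faster-than relation $\preceq$ on semi-Markov decision processes (SMDPs). Their main result [1, Theorem 5.12] is the rule

$$U\preceq V \ \text{ and }\ W\preceq W' \quad\Longrightarrow\quad U\parallel W\preceq V\parallel W',$$

under a decidable side condition called *strong monotonicity*. This condition requires that $W$ never slows $U$ down, that $W'$ never speeds $V$ up, and that $W'$ has no probabilistic branching. Apart from immediate deadlock, it can hold only when there is a single label. They leave open whether a weaker condition, *monotonicity*, is decidable. They also ask for conditions on the context alone that protect every pair of components.

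We start from the observation that $\preceq$ is preserved by a family of transformations of residence times, which we call *time changes*. For exponential distributions, every map $\alpha\mapsto c\alpha+d$ of the means with $c,d\ge 0$ comes from a time change. This leads to the following results.

- **A stronger rule.** The conclusion above follows from $U\preceq V$ and a condition that we call *weak monotonicity* (Theorem 5.5). The hypotheses of [1, Theorem 5.12] imply this condition, and it has none of the restrictions just listed.
- **Decidability.** For finite processes with rational data, weak monotonicity is decidable in polynomial time when residence times are exponential. Monotonicity is decidable whenever residence times can be compared (Theorem 5.9).
- **Exact conditions on contexts.** For memoryless schedulers, a context that can take two steps is free of anomalies if and only if it acts by a time change and satisfies a simple condition on its graph. We prove this for arbitrary distributions and continuous composition functions (Theorem 5.11). We also prove it, in explicit form, for finite exponential contexts under the three operators of [1], relative to any set of component rates (Theorem 5.12).

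For those three operators, no decidable condition on $U$, $V$ and $W$ together can be exact (Theorem 5.2).

**Related Work.** The closest work is [1], from which we take the model and the operators. The generative version of $\preceq$ was introduced in [2] and proved undecidable using probabilistic automata. Our undecidability proof reduces from the same problem. Simulation-based comparisons of speed appear in [3, 4]. The simulation distance of [3] uses linear acceleration of time and is compositional, but it compares processes step by step, whereas $\preceq$ compares accumulated time.

It is well known that contexts can break probabilistic trace preorders by giving information to the scheduler [5, 6]. Projecting a history-dependent scheduler onto a component is a standard technique [5]. Our examples of time changes come from Bochner's subordination [7]. Monotone real-valued maps that are additive under convolution are studied in [8]. Timing anomalies in scheduling and in processors go back to [9, 10].

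## 2 Notation and Preliminaries

Let $\mathcal D$ be the set of probability measures on $\mathbb R_{\ge0}$, and let $\delta_0$ be the Dirac measure at $0$. For a finite measure $\mu$ on $\mathbb R_{\ge0}$ we write $|\mu|$ for its mass, $F_\mu(t)=\mu([0,t])$, and $\hat\mu(z)=\int e^{-zt}\mu(dt)$. The Laplace transform $\hat\mu$ determines $\mu$ and turns convolution $*$ into multiplication. Hence non-zero factors can be cancelled from equalities of convolutions.

We say that $\mu$ *dominates* $\nu$, written $\mu\unrhd\nu$, if $F_\mu\ge F_\nu$ everywhere. Dominance is preserved by convolution and by countable non-negative linear combinations. It implies $|\mu|\ge|\nu|$ and $\hat\mu\ge\hat\nu$.

We write $E_\alpha$ for the exponential distribution with *mean* $\alpha>0$, and put $E_0=\delta_0$. Thus $\hat E_\alpha(z)=1/(1+\alpha z)$. Comparing Laplace transforms gives

$$E_\alpha*E_\gamma=E_\beta*\big((1-\lambda)E_\alpha+\lambda E_\gamma\big)\qquad\text{for }\beta=\lambda\alpha+(1-\lambda)\gamma,\ \lambda\in[0,1], \tag{1}$$

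and comparing distribution functions and densities gives

$$E_\beta\unrhd E_\alpha\unrhd\tfrac{\beta}{\alpha}E_\beta\qquad\text{for }0<\beta\le\alpha. \tag{2}$$

Throughout, $L$ is a finite non-empty set of labels.

## 3 Semi-Markov Decision Processes

**Definition 3.1.** An *SMDP* $M=(S,s_0,\tau,\rho)$ consists of a countable set $S$, a start state $s_0$, subprobability distributions $\tau(s,a)$ on $S$ for $s\in S$ and $a\in L$, and residence times $\rho(s)\in\mathcal D$. It is a *continuous-time Markov decision process (CTMDP)* if $\rho(s)=E_{m(s)}$ with $m(s)>0$ for all $s$.

Put $e_M(s,a)=\sum_{s'}\tau(s,a)(s')$. The state $s$ *enables* $a$ if $e_M(s,a)>0$. A *run* of length $n$ on the word $a_1\dots a_n$ is a sequence $r=s_0a_1s_1\dots a_ns_n$ whose weight $\tau(r)=\prod_i\tau(s_{i-1},a_i)(s_i)$ is positive. Its duration is $\rho(r)=\rho(s_0)*\dots*\rho(s_{n-1})$. A state is *reachable* if a run ends in it, and *active* if it is reachable and enables some label.

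A *scheduler* $\sigma$ assigns a distribution on $L$ to each state. A *scheduler with memory* assigns one to each run. Schedulers are memoryless unless we say otherwise. Let $\sigma[r]$ be the product of the probabilities with which $\sigma$ chooses the labels along $r$. For a non-empty word $x$ define

$$P^\sigma_M(x)=\sum_{r\text{ on }x}\sigma[r]\,\tau(r)\,\rho(r),\qquad P_M(x)=\sum_{r\text{ on }x}\tau(r)\,\rho(r).$$

Then $P^\sigma_M(x)([0,t])$ is the probability of performing $x$ within time $t$ [1, Proposition 4.5]. Clearly $P_M(x)\unrhd P^\sigma_M(x)$.

## 4 The Faster-Than Relation

**Definition 4.1.** We write $U\preceq V$ if for every scheduler $\sigma$ for $V$ there is a scheduler $\sigma'$ for $U$ such that $P^{\sigma'}_U(x)\unrhd P^\sigma_V(x)$ for all non-empty words $x$.

This is the form used in [1, Proposition 4.4 and Example 4.9]. In [1, Definition 4.3], $\sigma'$ may also depend on the word and the time bound. We call that the *pointwise* version, and we do not assume that the two are equivalent.

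An SMDP is *choice-free* if each state enables at most one label. The scheduler that plays this label attains $P_M$. So for choice-free processes, and in particular when $|L|=1$, both versions say that $P_U(x)\unrhd P_V(x)$ for all $x$, with or without memory.

### 4.1 Time Changes

**Definition 4.2.** A *time change* is a map $T:\mathcal D\to\mathcal D$ such that for all $\mu,\nu\in\mathcal D$ and $\lambda\in[0,1]$:

- **(T1)** $T(\lambda\mu+(1-\lambda)\nu)=\lambda T\mu+(1-\lambda)T\nu$;
- **(T2)** $\mu\unrhd\nu$ implies $T\mu\unrhd T\nu$;
- **(T3)** $T\mu*T\nu=T(\mu*\nu)*T\delta_0$.

**Example 4.3.** Let $(Z_t)$ be a non-decreasing Lévy process with $\mathbb E\,e^{-zZ_t}=e^{-t\psi(z)}$, and let $\kappa\in\mathcal D$. Let $T\mu$ be the law of $Z_X+D$, where $X\sim\mu$, $D\sim\kappa$ and $Z$ are independent. Properties (T1) and (T2) are immediate, and (T3) follows from $\widehat{T\mu}(z)=\hat\kappa(z)\,\hat\mu(\psi(z))$. The identity, linear scalings of time and constant maps are special cases.

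Let $M^T$ denote $M$ with each $\rho(s)$ replaced by $T\rho(s)$.

**Proposition 4.4.** *If $T$ is a time change and $U\preceq V$, then $U^T\preceq V^T$. The same holds for schedulers with memory.*

*Proof.* Extend $T$ to finite measures by $T(p\mu)=pT\mu$. The extension is additive by (T1). It preserves mass, so it is countably additive.

It also preserves dominance. Given $\mu\unrhd\nu$, write $\mu=\mu'+\mu''$ with $F_{\mu'}=\min(F_\mu,|\nu|)$. Then $|\mu'|=|\nu|$ and $\mu'\unrhd\nu$, so $T\mu\unrhd T\mu'\unrhd T\nu$.

Iterating (T3) gives

$$T\mu_1*\dots*T\mu_n=T(\mu_1*\dots*\mu_n)*(T\delta_0)^{*(n-1)}. \tag{3}$$

Hence $P^\sigma_{M^T}(x)=T(P^\sigma_M(x))*(T\delta_0)^{*(|x|-1)}$, and the claim follows. ∎

**Proposition 4.5.**

*(a) For all $c,d\ge0$ there is a time change with $TE_\alpha=E_{c\alpha+d}$ for all $\alpha\ge 0$.*

*(b) For every time change $T$ there are $c,d\ge0$ with $\widehat{TE_\alpha}(1)=1/(1+c\alpha+d)$ for all $\alpha\ge 0$.*

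*Proof.* (a) If $d=0$, scale time by $c$. Otherwise use Example 4.3 with $\kappa=E_d$ and a compound Poisson process of intensity $c/d$ and jump law $E_d$. Then $\psi(z)=cz/(1+dz)$, and so $\widehat{TE_\alpha}(z)=1/(1+dz+c\alpha z)$.

(b) Let $g(\alpha)=1/\widehat{TE_\alpha}(1)$. Applying $T$ to (1) and using (T1) and (T3) gives

$$\frac1{g(\alpha)g(\gamma)}=\frac1{g(\beta)}\Big(\frac{1-\lambda}{g(\alpha)}+\frac{\lambda}{g(\gamma)}\Big),\quad\text{that is,}\quad g(\beta)=\lambda g(\alpha)+(1-\lambda)g(\gamma). \tag{4}$$

So $g$ is affine on $[0,\infty)$. Since $g\ge1$, it has the stated form. ∎

## 5 Compositionality

**Definition 5.1** ([1]). Fix a commutative binary operation $\star$ on residence times, the *composition function*. The SMDP $U\parallel W$ has states $S_U\times S_W$, start state $(u_0,w_0)$, and

$$\tau((u,w),a)(\bar u,\bar w)=\tau_U(u,a)(\bar u)\,\tau_W(w,a)(\bar w),\qquad \rho(u,w)=\star(\rho_U(u),\rho_W(w)).$$

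A run of $U\parallel W$ is thus a pair of runs on the same word. *Minimum* and *maximum composition* take the pointwise minimum and maximum of the two distribution functions. *Product composition* is defined on exponential distributions and multiplies their rates. On means $\alpha$ and $m$, these *three operators* return the means $\max(\alpha,m)$, $\min(\alpha,m)$ and $\alpha m$, respectively.

### 5.1 Parallel Timing Anomalies

We first show that anomalies cannot be detected exactly, even when $U\preceq V$ is known.

**Theorem 5.2.** *Let $\star$ be one of the three operators and let $|L|=3$. There is a fixed finite CTMDP $W$ for which it is undecidable, given finite rational CTMDPs with $U\preceq V$, whether $U\parallel W\preceq V\parallel W$.*

*Proof.* Let $p(y)$ be the probability that a given rational probabilistic automaton over a two-letter alphabet $\Sigma$ accepts $y$. It is undecidable whether $p(y)\ge\frac12$ for all $y$ (see [11] and [2, Section 3]).

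Let $L=\Sigma\cup\{\#\}$. In $W$, the state $w_0$ loops on $\Sigma$, and $\#$ leads from $w_i$ to $w_{i+1}$ for $i=0,1,2$. All these transitions have probability $1$. The mean of $w_2$ is $2$, and the other means are $1$.

A *tail* is a chain of two $\#$-transitions whose source states have means $(1,2)$ or $(2,1)$. Run against $w_1,w_2$, the two tails have the following durations.

| Composition | Tail $(1,2)$ | Tail $(2,1)$ |
|---|---|---|
| minimum | $E_1*E_2$ | $E_2*E_2$ |
| maximum | $E_1*E_2$ | $E_1*E_1$ |
| product | $E_1*E_4$ | $E_2*E_2$ |

In each row the entries differ, and one of them, $\mu^+$, dominates the other, $\mu^-$. For the last row this is a case of a known comparison [12]. To see it directly, note that the ratio of the first density to the second is $\frac43\int_{-1/2}^{1/4}e^{ut}du$, which is convex in $t$ and equals $1$ at $0$. So $F_{E_2*E_2}-F_{E_1*E_4}$ first increases and then decreases to $0$. Call the tail that yields $\mu^+$ *good*.

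The processes $U$ and $V$ share an initial part in which all means are $1$. It has a start state and states $(q,a)$, where $q$ is an automaton state and $a\in L$ is the only label enabled. The start state reads a fixed $a_0\in\Sigma$ and moves to $(q_0,a')$, where $q_0$ is initial. For $a\in\Sigma$, the state $(q,a)$ moves to $(q',a')$, with $q'$ drawn as in the automaton. In both cases $a'$ is uniform on $L$.

From $(q,\#)$, the process $U$ enters the good tail if $q$ is accepting, and the other tail otherwise. Its two tail transitions have probabilities $1$ and $\frac12$, in this order. The process $V$ enters each tail with probability $\frac14$, and its tail transitions have probability $1$.

Both processes and both composites are choice-free. On words $a_0y$ with $y\in\Sigma^*$, the two sides agree. On $a_0y\#$ and $a_0y\#\#$, the $U$-side dominates, with or without $W$, by (2). Finally let $x=a_0y\#\#\#$ and $\gamma=3^{-|y|-1}E_1^{*(|y|+2)}$. Then $P_U(x)=P_V(x)=\frac12\gamma*E_1*E_2$, so $U\preceq V$. On the other hand,

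$$P_{U\parallel W}(x)-P_{V\parallel W}(x)=\tfrac12\big(p(y)-\tfrac12\big)\,\gamma*(\mu^+-\mu^-).$$

Hence $U\parallel W\preceq V\parallel W$ if and only if $p(y)\ge\frac12$ for all $y$. ∎

### 5.2 Avoiding Parallel Timing Anomalies

Fix SMDPs $U,V,W,W'$. A *demand* is a triple $(u,w,a)$ such that $u$ enables $a$ and, for some possibly empty word $x$, the system $U\parallel W$ has a run on $x$ ending in $(u,w)$ and $V\parallel W'$ has a run on $xa$.

Let $q_a$ be the infimum of $e_W(w,a)$ over all demands $(u,w,a)$, with $q_a=1$ if there are none. For $v\in S_V$ put

$$h_v(w',a)=\begin{cases}e_{W'}(w',a)/q_a&\text{if $(v,w')$ is reachable and enables $a$,}\\ 0&\text{otherwise,}\end{cases}$$

where division by zero gives $\infty$. A *matching* is a set of pairs with distinct first components and distinct second components. Its *$h$-weight* is the sum of $h$ over its pairs.

**Definition 5.3.** The operation $\star$ is *weakly monotonic* in $U,V,W,W'$ if the following hold.

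- **(W1)** There is a time change $T$ such that $\rho(u,w)\unrhd T\rho_U(u)$ for every demand $(u,w,a)$, and $T\rho_V(v)\unrhd\rho(v,w')$ for every active state $(v,w')$ of $V\parallel W'$.
- **(W2)** For every $v$, every matching in $S_{W'}\times L$ has $h_v$-weight at most $1$.

The second condition limits what a scheduler can gain by seeing the state of $W'$, as the next lemma shows.

**Lemma 5.4.** *Let $h:X\times L\to[0,\infty)$. Every matching has $h$-weight at most $1$ if and only if*

$$\sum_{a\in L}\sup_{w\in X}p_w(a)h(w,a)\le1$$

*for every family $(p_w)_{w\in X}$ of distributions on $L$.*

*Proof.* For "if", take a matching and let $p_w(a)=1$ for each of its pairs $(w,a)$.

For "only if", it suffices to bound $\sum_a p_{w_a}(a)h(w_a,a)$ for an arbitrary map $a\mapsto w_a$. Group the labels by $w_a$. Each group contributes at most its largest value of $h$, and one maximising pair from each group gives a matching. ∎

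We can now prove our main theorem.

**Theorem 5.5.** *If $\star$ is weakly monotonic in $U,V,W,W'$ and $U\preceq V$, then $U\parallel W\preceq V\parallel W'$. For schedulers with memory the same holds with (W2) relaxed to $h_v\le1$ for all $v$.*

*Proof.* Let $\sigma$ be a scheduler for $V\parallel W'$, and write $q(a_1\dots a_n)=\prod_iq_{a_i}$.

*Step 1: removing $W'$.* For a run $r$ of $V$ on $x$ that ends in $v$, put

$$\omega(r)=\sum_{r'}\sigma[r,r']\,\tau_{W'}(r'),\qquad b(r,a)=\sum_{r'}\sigma[r,r']\,\tau_{W'}(r')\,\sigma(r,r')(a)\,h_v(w',a).$$

Here $r'$ ranges over the runs of $W'$ on $x$, the state $w'$ is the last state of $r'$, and $\sigma(r,r')$ is the distribution played after $(r,r')$. All $h_v$ are finite, so whenever $ra\bar v$ is a run we have $\omega(ra\bar v)=q_a\,b(r,a)$.

We claim that some scheduler $\sigma_V$ for $V$ satisfies $b(r,a)\le\omega(r)\,\sigma_V(r)(a)$ for all $r$ and $a$.

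- In the memoryless case, (W2) and Lemma 5.4 allow us to choose a distribution $\sigma_V(v)$ with $\sigma_V(v)(a)\ge\sup_{w'}\sigma(v,w')(a)\,h_v(w',a)$ for all $a$.
- With memory, $h_v\le1$ gives $\sum_ab(r,a)\le\omega(r)$, and we choose $\sigma_V(r)$ separately for each run.

By induction, $\omega(r)\le q(x)\,\sigma_V[r]$. By (W1), the duration of $r$ in $V^T$ dominates the duration of every $(r,r')$. Summing over $r$ yields

$$q(x)\,P^{\sigma_V}_{V^T}(x)\unrhd P^\sigma_{V\parallel W'}(x).$$

*Step 2: replacing $V$ by $U$.* By Proposition 4.4 there is a scheduler $\sigma_U$ with $P^{\sigma_U}_{U^T}(x)\unrhd P^{\sigma_V}_{V^T}(x)$ for all $x$.

*Step 3: adding $W$.* Let $\sigma'$ be the scheduler for $U\parallel W$ that follows $\sigma_U$ and ignores $W$. We only need to treat words $x=a_1\dots a_n$ on which $V\parallel W'$ has a run.

Let $r=u_0a_1\dots a_nu_n$ be a run of $U$. If a run of $W$ on $a_1\dots a_{i-1}$ ends in $w$, then $(u_{i-1},w,a_i)$ is a demand. By induction on $i$, the runs $r'$ of $W$ on $x$ therefore have total weight at least $q(x)$. By (W1), the duration of each $(r,r')$ dominates that of $r$ in $U^T$. Hence

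$$P^{\sigma'}_{U\parallel W}(x)\unrhd q(x)\,P^{\sigma_U}_{U^T}(x).$$

The three steps together prove the theorem. ∎

When $T$ is the identity, the proof also covers the pointwise version of $\preceq$: fix the word and the time bound before Step 2.

We now compare our hypotheses with those of [1]. Let $G$ be the graph with an edge $(u,v,w,w')\to(\bar u,\bar v,\bar w,\bar w')$ whenever each coordinate moves along a transition of positive probability. The four labels need not agree. We keep only the part of $G$ reachable from $(u_0,v_0,w_0,w'_0)$.

*Monotonicity* [1, Definition 5.6] requires that $W'$ has at most one successor for each state and label, and that the following hold.

- **(M1)** At every vertex, $\rho(u,w)\unrhd\rho_U(u)$ and $\rho_V(v)\unrhd\rho(v,w')$.
- **(M2)** For every $\sigma_U$ there is a scheduler $\sigma$ for $U\parallel W$ such that $\sigma(u,w)(a)\,\tau_W(w,a)(\bar w)\ge\sigma_U(u)(a)$ for all edges and labels with $\tau_U(u,a)(\bar u)>0$.
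- **(M3)** For every scheduler $\sigma$ for $V\parallel W'$ there is a $\sigma_V$ such that $\sigma_V(v)(a)\ge\sigma(v,w')(a)\,\tau_{W'}(w',a)(\bar w')$ for all edges and labels with $\tau_V(v,a)(\bar v)>0$.

*Strong monotonicity* replaces both existential quantifiers by universal ones. The wording in [1] can also be read as letting the witnesses in (M2) and (M3) depend on a path of $G$. We call that reading *path-wise monotonicity*. The distinction does not affect strong monotonicity.

**Proposition 5.6.** *Suppose $U\preceq V$ and $W\preceq W'$. If $\star$ is monotonic, and in particular if it is strongly monotonic, then it is weakly monotonic with $T$ the identity.*

*Proof.* Apply the two assumptions to the schedulers that choose labels uniformly. This shows that $U$ and $W$ have runs on every word on which $V\parallel W'$ has one.

Let $(u,w,a)$ be a demand, witnessed by $x$. Take a run of $U$ on $xa$ with penultimate state $u$, and any runs of $V$, $W$ and $W'$ on $xa$. They form a path in $G$. Applying (M2) to schedulers that always play one label shows that every step of the $W$-run has probability $1$. So $W$ has only one run on $x$, it ends in $w$, and $e_W(w,a)=1$. Hence all $q_a$ equal $1$, and (M1) gives the first half of (W1).

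In the same way, every $a$-transition from a reachable state $(v,w')$ occurs in an edge of $G$. So (M1) gives the second half of (W1). Given a matching on which $h_v$ is positive, let $\sigma$ play $a$ at $(v,w')$ for each of its pairs $(w',a)$. Since $W'$ has unique successors, (M3) gives $\sigma_V(v)(a)\ge e_{W'}(w',a)$ for these pairs. Summing proves (W2). ∎

Thus Theorem 5.5 contains [1, Theorem 5.12]. The next examples show that it covers more. In both, $W$ is *total*, meaning that $e_W\equiv1$. Then $q_a=1$ and $h_v\le1$.

**Example 5.7.** Let $\star$ be product composition and let $U\preceq V$ be any CTMDPs. Suppose that all means in $W$ are at most $c$ and all means in $W'$ are at least $c$. Then (W1) holds with time scaled by $c$. For schedulers with memory, Theorem 5.5 applies whatever the labels and the branching of the contexts. For memoryless schedulers it applies, for instance, if $W'$ has one state or $V$ is choice-free. But (M1) fails as soon as $m(w_0)>1$ or $m(w'_0)<1$.

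**Example 5.8.** Let $\star$ be minimum composition and let $W=W'$ have a single state, of mean $2$. Let $U\preceq V$ be any CTMDPs with means in $\{1,4\}$. Composition turns these means into $2$ and $4$, as does the map $\alpha\mapsto\frac23\alpha+\frac43$. By Proposition 4.5(a) and Theorem 5.5, no anomaly occurs. Here the context delays only the fast states, and (M1) fails if $m(u_0)=1$.

**Theorem 5.9.** *Let $U,V,W,W'$ be finite, with rational transition probabilities.*

*(a) If $U$, $V$ and the two composites are CTMDPs with given rational means, then weak monotonicity is decidable in polynomial time.*

*(b) For arbitrary residence times, assume an oracle that decides dominance, in either direction, between the residence time of a composite state and that of its component. Then monotonicity, and weak monotonicity with $T$ the identity, are decidable in polynomial time. Path-wise monotonicity is in coNP relative to the oracle.*

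The comparisons in (b) are the ones that [1, Theorem 5.14] makes effective through a semialgebraicity assumption.

*Proof.* The demands, and hence $q_a$ and $h_v$, are found by reachability in the synchronous product of the four processes. Condition (W2) fails if some $h_v$ takes the value $\infty$. Otherwise it is one maximum-weight bipartite matching problem for each $v$, which takes polynomial time [13]. When $T$ is the identity, (W1) takes polynomially many oracle calls.

For (a), we claim that (W1) holds if and only if there are $c,d\ge0$ with

$$m(u,w)\le c\,m(u)+d\ \text{ for all demands},\qquad m(v,w')\ge c\,m(v)+d\ \text{ for all active }(v,w').$$

Such $c,d$ give a time change by Proposition 4.5(a). Conversely, take Laplace transforms at $z=1$ in (W1) and apply Proposition 4.5(b). So the search over all time changes is a linear program in two variables.

For monotonicity, uniqueness of successors and (M1) are checked directly. Condition (M2) holds, in either reading, if and only if $\tau_W(w,a)(\bar w)=1$ for all edges and labels with $\tau_U(u,a)(\bar u)>0$. For necessity let $\sigma_U$ always play $a$, and for sufficiency put $\sigma(u,w)=\sigma_U(u)$.

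For a set $H$ of edges, let $h^H_v(w',a)$ be the largest value of $\tau_{W'}(w',a)(\bar w')$ over the edges $(\cdot,v,\cdot,w')\to(\cdot,\bar v,\cdot,\bar w')$ in $H$ with $\tau_V(v,a)(\bar v)>0$. Let it be $0$ if there are none. By Lemma 5.4, (M3) restricted to $H$ holds if and only if, for all $v$, every matching has $h^H_v$-weight at most $1$. Taking $H$ to be the set of all edges decides (M3) in polynomial time.

A failure of the path-wise reading is witnessed by at most $|L|$ edges that give a matching of weight above $1$ and lie on a common path. We guess these edges in order and check reachability between them. ∎

### 5.3 Anomaly-Free Contexts

We turn to conditions on the context alone. All schedulers in this section are memoryless.

For a word $x$ of length $n\ge1$ put

$$\Phi_x(\mu_1,\dots,\mu_n)=\sum_r\tau_W(r)\;\phi_{w_0}(\mu_1)*\dots*\phi_{w_{n-1}}(\mu_n),\qquad \phi_w(\mu)=\star(\mu,\rho_W(w)),$$

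where $r=w_0a_1\dots a_nw_n$ ranges over the runs of $W$ on $x$. A word is *mixed* if it contains two different labels.

**Definition 5.10.** Let $\mathcal C\subseteq\mathcal D$ be non-empty.

- $W$ is *anomaly-free for $\mathcal C$* if $U\preceq V$ implies $U\parallel W\preceq V\parallel W$ for all $U,V$ with residence times in $\mathcal C$.
- $W$ is *plain* if it has at most one active state, or has no run on a mixed word.
- $W$ *acts by a time change on $\mathcal C$* if there are a time change $T$ and finite measures $\kappa_x$ such that $\Phi_x(\mu_1,\dots,\mu_n)=T(\mu_1*\dots*\mu_n)*\kappa_x$ for all $x$ and all $\mu_i\in\mathcal C$.

We call $\star$ *continuous* if it is defined on all of $\mathcal D\times\mathcal D$, and $\star(\mu_k,\nu)\to\star(\mu,\nu)$ weakly whenever $\mu_k\to\mu$ in total variation. Minimum and maximum composition are continuous.

**Theorem 5.11.** *Let $\star$ be continuous and let $W$ have a run of length two. Then $W$ is anomaly-free for $\mathcal D$ if and only if it is plain and acts by a time change on $\mathcal D$.*

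**Theorem 5.12.** *Let $W$ be a finite CTMDP with a run of length two, and let $\Lambda\subseteq(0,\infty)$ be non-empty. Suppose that $\phi_w(E_\alpha)=E_{f_w(\alpha)}$ for non-decreasing functions $f_w:\Lambda\to(0,\infty)$. Suppose also that $\star$ is one of the three operators, or that $\Lambda$ is infinite. Then $W$ is anomaly-free for $\{E_\alpha:\alpha\in\Lambda\}$ if and only if it is plain and one of the following holds.*

*(a) For every active $w$, the function $f_w$ is constant.*

*(b) There are $c,d\ge0$ with $f_w(\alpha)=c\alpha+d$ for all active $w$ and all $\alpha\in\Lambda$.*

For the three operators, rational data and finite $\Lambda$, this criterion can be checked in polynomial time. It shows, for example, that the context of Example 5.8 causes an anomaly once components may also use the mean $2$.

Now take $\Lambda=(0,\infty)$. Under product composition, a context as in the theorem is anomaly-free exactly when it is plain and all its active states have the same rate. Under minimum and maximum composition it is never anomaly-free.

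The proofs rest on three lemmas.

**Lemma 5.13.** *If $W$ is plain and acts by a time change on $\mathcal C$, then it is anomaly-free for $\mathcal C$.*

*Proof.* Let $M$ have residence times in $\mathcal C$, and use a scheduler $\sigma$ for $M$ in $M\parallel W$ by ignoring $W$. Summing over the runs of $M$ gives

$$P^\sigma_{M\parallel W}(x)=T(P^\sigma_M(x))*\kappa_x,\qquad P_{M\parallel W}(x)=T(P_M(x))*\kappa_x. \tag{5}$$

Let $U\preceq V$. If $W$ has no active state other than $w_0$, then every scheduler for $V\parallel W$ ignores $W$ in effect, and (5) proves the claim.

Otherwise only words $a^n$ have runs in $W$. The scheduler for $V$ that always plays $a$ shows that $P_U(a^n)\unrhd P_V(a^n)$. By (5), $P_{U\parallel W}(a^n)\unrhd P_{V\parallel W}(a^n)$. If $w_0$ enables only one label, then always playing it answers every scheduler.

If $w_0$ enables several labels, then no run returns to $w_0$, and every other active state of $W$ enables exactly one label. Given $\sigma$, let $\sigma'$ copy its first choice and afterwards play the label enabled by $W$. With $p=\sigma(v_0,w_0)(a)$ we get

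$$P^{\sigma'}_{U\parallel W}(a^n)=p\,P_{U\parallel W}(a^n)\unrhd p\,P_{V\parallel W}(a^n)\unrhd P^\sigma_{V\parallel W}(a^n).\qquad ∎$$

**Lemma 5.14.** *If $W$ is anomaly-free for some $\mathcal C$, then it is plain.*

*Proof.* Suppose that $W$ is not plain. We build $U$ and $V$ in which all states have the same residence time. Then $U\preceq V$ depends only on masses, and masses will also witness the anomaly.

**Case 1:** *some run on a mixed word $x=a_1\dots a_n$ takes a step from a state other than $w_0$.*

Draw a run of $W$ on $x$ with probability proportional to its weight. Let $X_k$ be the source state of its $k$-th step, with law $\pi_k$. Since $X_1=w_0$, these laws are not all equal. The graph that joins positions carrying different labels is connected, so there are $i<j$ with $a_i\ne a_j$ and $\zeta=\pi_i-\pi_j\neq0$. For small $\eta>0$,

$$\theta'=\mathbb E\Big[\big(\tfrac12+\eta\zeta(X_i)\big)\big(\tfrac12-\eta\zeta(X_j)\big)\Big]\ \ge\ \tfrac14+\tfrac\eta2\sum_w\zeta(w)^2-\eta^2\ >\ \tfrac14 .$$

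Fix such an $\eta\le\frac12$. Choose $\theta\in(\frac14,\theta')$, and then $\varepsilon\in(0,1/|L|)$ with $(1-|L|\varepsilon)^n\theta\ge\frac14$.

Let $V$ be the chain $v_0a_1v_1\dots a_nv_n$, with all transition probabilities $\varepsilon$ and with $v_{i-1}$ and $v_{j-1}$ identified. Under any scheduler, a word $y$ has mass at most $\varepsilon^{|y|}$. If $x$ is a prefix of $y$, the mass is at most $\frac14\varepsilon^{|y|}$, because both $a_i$ and $a_j$ must be chosen in the merged state.

Let $U$ have states $u_0,\dots,u_{n-1},\top$. For $k<n$, the label $a_k$ leads from $u_{k-1}$ to $u_k$ with probability $1$. The label $a_n$ leads from $u_{n-1}$ to $\top$ with probability $\theta\varepsilon^n$. Every other pair of a state and a label leads to $\top$ with probability $1$.

Schedule $U$ uniformly in $\top$, and in $u_{k-1}$ give probability $\varepsilon$ to each label other than $a_k$. A word $y$ with prefix $x$ then has mass at least $(1-|L|\varepsilon)^n\theta\varepsilon^{|y|}$. Any other word has mass at least $\varepsilon^{|y|}$. Hence $U\preceq V$.

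In $V\parallel W$, at $(v_{i-1},w)$ play $a_i$ with probability $\frac12+\eta\zeta(w)$ and $a_j$ otherwise. Elsewhere follow the chain. This gives $x$ the mass $\theta'\varepsilon^n|P_W(x)|$. In $U\parallel W$ its mass is at most $\theta\varepsilon^n|P_W(x)|$, which is an anomaly.

**Case 2:** *all runs on mixed words take all their steps from $w_0$.*

Some mixed word has a run. So there are labels $a\neq b$ such that $w_0$ has an $a$-loop and enables $b$. There is also a second active state, and hence an active successor $\bar w\ne w_0$ of $w_0$. Consider a run that takes the $a$-loop, moves to $\bar w$, and takes one more step. Its word cannot be mixed, so it is $aaa$.

Let $A$ and $B$ be the total weights of the runs on $aaa$ that first leave $w_0$ in the first and in the second step, respectively. We have just seen that $B>0$. None of these runs is in $w_0$ after two steps, since otherwise $aab$ would have a run as in Case 1.

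The start state of $V$ moves on $a$ to $v_1$ or $v_2$, and that of $U$ moves on $a$ to $u_1$ or $u_2$, each with probability $\frac12$. The remaining transitions have probability $1$, and $\bot$ enables nothing:

$$V:\quad v_1\xrightarrow{b}\bot,\qquad v_2\xrightarrow{a}v_3,\qquad v_3\xrightarrow{a}\bot,\qquad v_3\xrightarrow{b}\bot;$$

$$U:\quad u_1\xrightarrow{b}\bot,\qquad u_1\xrightarrow{a}u_3\xrightarrow{b}\bot,\qquad u_2\xrightarrow{b}\bot,\qquad u_2\xrightarrow{a}u_4\xrightarrow{a}\bot.$$

Suppose a scheduler for $V$ plays $b$ in $v_3$ with probability $p$. The masses of $a,ab,aa,aab,aaa$ are then at most $1,\frac12,\frac12,\frac p2,\frac{1-p}2$. The process $U$ attains these values by playing $a$ with probability $p$ in $u_1$ and with probability $1-p$ in $u_2$, and $b$ otherwise in these two states. So $U\preceq V$.

In $V\parallel W$, play $b$ at $(v_3,w_0)$, play $a$ at $(v_3,w)$ for $w\ne w_0$, and elsewhere play the label enabled by $V$. The words $ab$, $aab$ and $aaa$ get the masses $\frac12|P_W(ab)|$, $\frac12|P_W(aab)|$ and $\frac12(A+B)$.

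To match $aab$, a scheduler for $U\parallel W$ must play $a$ surely at $(u_1,w_0)$. To match $ab$, it must then play $b$ surely at $(u_2,w_0)$. This leaves mass at most $\frac12A$ for $aaa$, which is an anomaly. ∎

A *bundle* of length $n$ is a finitely supported probability distribution on sequences $(\mu_1,\dots,\mu_n)\in\mathcal C^n$ that all have the same first entry. Its *duration* is the average of $\mu_1*\dots*\mu_n$.

**Lemma 5.15.** *Let $W$ be anomaly-free for $\mathcal C$, and let $w_0$ be active.*

*(a) If $\mu,\nu\in\mathcal C$, $\theta\in(0,1]$ and $\mu\unrhd\theta\nu$, then $\phi_{w_0}(\mu)\unrhd\theta\,\phi_{w_0}(\nu)$.*

*(b) Take two bundles of length $n\ge2$ with equal durations. Suppose that all their entries are exponential, or that all have an atom at $0$. Then for every word $x$ of length $n$, the averages of $\Phi_x$ over the two bundles are equal.*

*Proof.* (a) Let $U$ and $V$ each have a single transition, on a label enabled by $w_0$. Give them the residence times $\mu$ and $\nu$ and the probabilities $1$ and $\theta$, respectively. Then $U\preceq V$, and comparing the composites gives the claim.

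(b) Turn a bundle into a choice-free tree that reads $x$. Its first transition selects a sequence, and the source of the $k$-th step has residence time $\mu_k$. Let $U$ be the tree of the first bundle with the probabilities of its *last* transitions multiplied by $\varepsilon$. Let $V$ be the tree of the second bundle with the probabilities of its *first* transitions multiplied by $\varepsilon$. Then $P_U(x)=P_V(x)$.

On the prefix of length $k<n$, the two measures are $\xi$ and $\varepsilon\xi'$. Here $\xi$ and $\xi'$ are finite mixtures of $k$-fold convolutions and do not depend on $\varepsilon$. The ratio $F_{\xi'}/F_\xi$ is bounded on $(0,\infty)$. With atoms at $0$, this holds because $F_\xi(0)>0$. For exponentials, both functions are continuous, positive, asymptotic to positive multiples of $t^k$ at $0$, and tend to $1$ at infinity.

So $U\preceq V$ for small $\varepsilon>0$, and therefore $P_{U\parallel W}(x)\unrhd P_{V\parallel W}(x)$. These measures are $\varepsilon$ times the two averages of $\Phi_x$. Exchanging the bundles gives equality. ∎

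*Proof of Theorem 5.11.* By Lemmas 5.13 and 5.14, it remains to show that an anomaly-free $W$ acts by a time change.

Put $T=\phi_{w_0}$ and $\kappa_x=\sum_r\tau_W(r)\,\phi_{w_1}(\delta_0)*\dots*\phi_{w_{n-1}}(\delta_0)$, where an empty convolution is $\delta_0$. We claim that

$$\Phi_x(\mu_1,\dots,\mu_n)=\Phi_x(\mu_1*\dots*\mu_n,\delta_0,\dots,\delta_0)=T(\mu_1*\dots*\mu_n)*\kappa_x. \tag{6}$$

This is trivial for $n=1$. For $n\ge2$ it follows from Lemma 5.15(b) when all $\mu_i$ have an atom at $0$. In general, replace $\mu_i$ by $(1-\varepsilon)\mu_i+\varepsilon\delta_0$ and let $\varepsilon\to0$. The Laplace transforms converge, by continuity of $\star$ and dominated convergence over the runs.

We check that $T$ is a time change. Property (T2) is Lemma 5.15(a). Let $x$ be a word of length two with a run, so that $\kappa_x\ne0$. Write $\Phi_x(\mu,\nu)=T\mu*K(\nu)$, where $K(\nu)=\sum_r\tau_W(r)\phi_{w_1}(\nu)$. Equation (6) gives

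$$T\mu*K(\nu)=T(\mu*\nu)*\kappa_x,\qquad\text{and in particular}\qquad T\delta_0*K(\nu)=T\nu*\kappa_x. \tag{7}$$

Convolve the first equation with $T\delta_0$, substitute the second, and cancel $\kappa_x$. This gives (T3).

For (T1), first let $\mu$ and $\nu$ have atoms at $0$. Apply Lemma 5.15(b) to the single sequence $(\delta_0,\lambda\mu+(1-\lambda)\nu)$ and to the bundle of $(\delta_0,\mu)$ and $(\delta_0,\nu)$ with weights $\lambda$ and $1-\lambda$. Then use (6) and cancel $\kappa_x$. The general case follows by the same limit as before. ∎

*Proof of Theorem 5.12.* In case (a), $\Phi_x$ is constant, so $W$ acts by the time change $T\equiv\delta_0$. In case (b), by (3) it acts by the time change of Proposition 4.5(a). Lemma 5.13 gives sufficiency.

Now let $W$ be anomaly-free. It is plain by Lemma 5.14. Write $f=f_{w_0}$. For a word $x$ of length $n\ge2$, let $p_w$ be the total weight of its runs with penultimate state $w$. By Lemma 5.15(b), for $\alpha,\beta\in\Lambda$,

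$$\Phi_x(E_\alpha,\dots,E_\alpha,E_\beta)=\Phi_x(E_\beta,E_\alpha,\dots,E_\alpha). \tag{8}$$

Suppose that $f$ is constant. Taking first moments in (8) gives $\sum_wp_w(f_w(\beta)-f_w(\alpha))=0$. Each $f_w$ is non-decreasing, so it is constant whenever $p_w>0$. Every active $w\ne w_0$ has $p_w>0$ for some $x$, and (a) follows.

Suppose from now on that $f$ is not constant. Call $x$ *clean* if it has a run, and $f_{w_0}=\dots=f_{w_{n-2}}=f$ on each of its runs. For clean $x$, cancelling the common factors in (8) shows that

$$R(z)=\sum_wp_w\,\frac{1+zf(\alpha)}{1+zf_w(\alpha)}\quad\text{does not depend on }\alpha\in\Lambda. \tag{9}$$

*The function $f$ has the form required in (b).* Take a word $x$ of length two with a run. It is clean, and by (9) the Laplace transform of $\Phi_x(E_\alpha,E_\beta)$ is $R(z)/\big((1+zf(\alpha))(1+zf(\beta))\big)$. For $\gamma<\beta<\alpha$ in $\Lambda$, the two sides of (1) are durations of bundles. So Lemma 5.15(b), evaluated at $z=1$, gives (4) for $g=1+f$. Hence $f(\alpha)=c\alpha+d$ on $\Lambda$, with $c>0$.

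For $\beta<\alpha$ in $\Lambda$, (2) and Lemma 5.15(a) give $E_{f(\alpha)}\unrhd\frac\beta\alpha E_{f(\beta)}$. Comparing the slopes of the distribution functions at $0$ yields $f(\beta)/\beta\ge f(\alpha)/\alpha$. So $d\ge0$.

*Every active state has $f_w=f$.* Otherwise choose a counterexample at the least distance $n-1$ from $w_0$. Choose a word $x$ of length $n$ on which it is the penultimate state of a run. By minimality, $x$ is clean.

For $y>0$, let $p(\alpha,y)$ be the sum of the $p_w$ with $f_w(\alpha)=y$. We have

$$\frac{1+zf(\alpha)}{1+zy}=\frac{f(\alpha)}y+\frac{y-f(\alpha)}{y\,(1+zy)}.$$

By (9) and the uniqueness of partial fractions, $D(y)=p(\alpha,y)\,(y-f(\alpha))$ does not depend on $\alpha$. For every $\alpha\in\Lambda$, its support is

$$Y=\{f_w(\alpha):p_w>0\}\setminus\{f(\alpha)\}.$$

This set is finite, and it is non-empty by the choice of $x$. Fix $y\in Y$ and $\alpha<\beta$ in $\Lambda$, so that $f(\alpha)<f(\beta)$. Each of the possible assumptions now gives a contradiction.

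- *$\Lambda$ is infinite.* Since $W$ is finite, $p(\cdot,y)$ takes finitely many values. Then so does $f=y-D(y)/p(\cdot,y)$, contradicting $c>0$.
- *Product composition.* The description of $Y$ gives $Y=(\beta/\alpha)Y$, which is impossible for a finite non-empty set.
- *Minimum composition.* Here $f_w(\alpha)=\max(\alpha,m(w))$. Thus $f(\beta)=\beta$ and $y>\beta$. Both $p(\alpha,y)$ and $p(\beta,y)$ then equal the sum of the $p_w$ with $m(w)=y$. As $D(y)\neq0$, this forces $f(\alpha)=f(\beta)$.
- *Maximum composition.* Here $f(\alpha)=\alpha$ and $y<\alpha$, and the same argument applies.

Hence (b) holds. ∎

Finally, we identify the operators for which the rule of [1] needs no side condition.

**Corollary 5.16.** *Let $\star$ be continuous and $|L|=1$. The rule*

$$U\preceq V\ \text{ and }\ W\preceq W'\quad\Longrightarrow\quad U\parallel W\preceq V\parallel W'$$

*holds for all SMDPs if and only if $\star(\mu,\nu)=T(\mu*\nu)$ for some time change $T$. If $|L|\ge2$ and schedulers are memoryless, it holds for no $\star$.*

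*Proof.* If $\star$ has this form, then (3) gives $P_{U\parallel W}(x)=T(P_U(x)*P_W(x))*(T\delta_0)^{*(|x|-1)}$. This expression preserves dominance in both arguments.

Conversely, the rule makes every context anomaly-free. Apply the proof of Theorem 5.11 to a chain of two sure transitions with residence times $\delta_0$ and $\nu$. It shows that $T=\star(\cdot,\delta_0)$ is a time change. Moreover $\kappa_x=T\nu$ by commutativity. By (7) and (T3),

$$T\delta_0*\star(\mu,\nu)=T\mu*T\nu=T(\mu*\nu)*T\delta_0,$$

and we cancel $T\delta_0$. The last claim follows from Lemma 5.14, because with two labels there are contexts that are not plain. ∎

## 6 Conclusion

Comparing residence times up to a time change gives a compositional rule that contains the main theorem of [1] and applies in the presence of non-determinism. For finite rational CTMDPs, its side condition reduces to bipartite matching and a linear program in two variables. In the settings of Theorems 5.11 and 5.12, time changes are also necessary: a context that protects all components must act by one.

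Weak monotonicity is only a sufficient condition for given components, and Theorem 5.2 shows that no decidable condition can be exact for them. Our exact results on contexts concern memoryless schedulers. For schedulers with memory, Theorem 5.5 provides anomaly-free contexts that are not plain, and we leave their complete description open.

## References

1. M. R. Pedersen, G. Bacci, K. G. Larsen. A faster-than relation for semi-Markov decision processes. *QAPL 2019*, EPTCS 312, 29–42, 2020. arXiv:1810.11243.
2. M. R. Pedersen, N. Fijalkow, G. Bacci, K. G. Larsen, R. Mardare. Timed comparisons of semi-Markov processes. *LATA 2018*, 271–283. arXiv:1711.10216.
3. M. R. Pedersen, G. Bacci, K. G. Larsen, R. Mardare. A hemimetric extension of simulation for semi-Markov decision processes. *QEST 2018*.
4. C. Baier, J.-P. Katoen, H. Hermanns, V. Wolf. Comparative branching-time semantics for Markov chains. *Information and Computation* 200, 2005.
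5. R. Segala. *Modeling and Verification of Randomized Distributed Real-Time Systems*. PhD thesis, MIT, 1995.
6. N. Lynch, R. Segala, F. Vaandrager. Observing branching structure through probabilistic contexts. *SIAM Journal on Computing* 37, 2007.
7. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
8. T. Fritz, X. Mu, O. Tamuz. Monotone additive statistics on heavy-tailed convolution semigroups. arXiv:1912.01733.
9. R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics* 17, 1969.
10. T. Lundqvist, P. Stenström. Timing anomalies in dynamically scheduled microprocessors. *RTSS 1999*.
11. A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
12. J.-L. Bon, E. Păltănea. Ordering properties of convolutions of exponential random variables. *Lifetime Data Analysis* 5, 1999.
13. H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly* 2, 1955.
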